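# GENE-SET AVERAGES IN THE LOCATION MODEL HAVE A SHARP OVERLAP THRESHOLD AT ORDER $\sqrt{\log_2 G}$

Claude

*Autonomous unpublished manuscript*

Simultaneous tests of gene-set enrichment must allow for genes that belong to several categories. The random-set method does so through a normal approximation built from pairwise overlaps. We ask how much can be gained by any approximation that uses the overlaps of at most $r$ categories at a time. Gene-level scores are independent and identically distributed, with fixed parameters, and the number $G$ of genes grows. For averaging in the two-group normal location model there is a sharp threshold at $r\sim\sqrt{\log_2G}$. Above it, the overlaps asymptotically determine the joint null law of the category totals in total variation, whatever the number and sizes of the categories. Below it, two systems with identical overlaps can have family-wise error rates tending to 0 and to 1 at the same critical value. For selection, the threshold for the joint law is $\log_2G$. With $k$ categories of size $m$, every fixed order $r\ge2$ leaves a worst-case uncertainty of order $\min\{1,(\log^3k/m)^{1/2}\}$ in the law of the maximum, under either scoring method. Thus no correction of fixed order improves the worst-case rate of the normal approximation.

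*Key words and phrases.* Category overlap, family-wise error, gene set enrichment, leverage, null design, selection versus averaging.

**1. Introduction.** An enrichment study usually examines thousands of functional categories, and shared genes make their statistics dependent. Newton et al. (2007) compared two random-set statistics, one averaging gene-level scores and the other counting selected genes. For both, the null correlation between categories of sizes $m_1,m_2$ with $m_{1,2}$ common genes is
$$\frac{Gm_{1,2}-m_1m_2}{\sqrt{m_1m_2(G-m_1)(G-m_2)}}.\tag{1}$$
They calibrated the *maxT* test by simulating a normal vector with these correlations. This reduces the whole annotation table to its pairwise overlaps. A natural refinement would use triple overlaps, then quadruple overlaps, and so on.

Two lines of research bear on such refinements. The first concerns high-dimensional normal approximation. Chernozhukov, Chetverikov, Kato and Koike (2026) obtained the optimal rate for bounded summands with arbitrary covariance, and showed that vanishing third moments do not improve it. Their lower bounds measure distance from a normal law, and so leave room for other approximations. The second concerns what intersection sizes reveal about a set system [Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996)]. Overlaps of order greater than $\log_2G$ identify the system itself, by the support bound for null designs of Frankl and Pach (1983). Calibration asks only for the law of the statistics, and might need much less.

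We find how much less. After setting up the problem (Section 2), we construct systems that have the same low-order overlaps and different maxima (Section 3). We then show that the order needed for averaging in the location model is $(1+o(1))\sqrt{\log_2G}$ (Section 4). The constant is exact. Sufficiency rests on two facts: genes on which two such systems differ have exponentially small leverage, and sums over low-leverage genes are nearly determined by a few cumulants. The latter is a high-dimensional relative of moment matching for sums of indicators [Daskalakis and Papadimitriou (2015)]. Finally, we determine how many categories it takes to defeat every fixed order (Section 5). Proofs are in the Appendix.

**2. Calibration from overlaps.** A *system* is a list $C_1,\ldots,C_k$ of subsets of $\{1,\ldots,G\}$. Two systems on $G$ genes *agree to order $r$* if
$$\Big|\bigcap_{j\in J}C_j\Big|=\Big|\bigcap_{j\in J}C'_j\Big|\qquad\text{whenever }1\le|J|\le r.$$
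Gene-level scores are
$$s_g=I_g+\tau\varepsilon_g,\qquad I_g\sim\mathrm{Bernoulli}(p),\quad\varepsilon_g\sim\mathrm{Normal}(0,1),\tag{2}$$
with all variables independent and with $p\in(0,1)$ and $\tau\ge0$ fixed. The case $\tau>0$ is *averaging* in the location model with effect $\delta=1/\tau$. The case $\tau=0$ is *selection*, where $I_g$ marks membership on the gene list. Given the unordered scores, their assignment to genes is a uniform permutation, so (2) induces the random-set null.

Put
$$S_0=\sum_{g=1}^Gs_g,\qquad S_j=\sum_{g\in C_j}s_g,\qquad S=(S_0,\ldots,S_k),\qquad M=\max_{j\ge1}S_j.$$
Primes refer to the second system. For categories of a common size, the *maxT* statistic is an increasing function of $M$, given the unordered scores.

Under agreement to order $r$, inclusion–exclusion shows that any $r$ categories of one system are a relabeled copy of their counterparts. All $r$-dimensional marginal laws are then equal. Our lower bounds therefore cover (1), normal copulas with exact marginals, Edgeworth corrections using cumulants through order $r$, and Bonferroni-type inequalities of degree $r$.

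**3. Equal overlaps with unequal maxima.** Regard four genes as vertices, and take as categories the three edges of a triangle or the three edges of a star. Sizes are 2 and pairwise overlaps are 1 in both cases. Under selection with $p=1/2$, some category is wholly selected with probability $1/2$ for the triangle and $7/16$ for the star.

This is a small case of the classical parity construction. The *even block* has $q$ categories and one gene for each $x\in\{0,1\}^q$ of even weight. That gene belongs to category $j$ when $x_j=1$. The *odd block* uses the vectors of odd weight. In both blocks we give each category $2^q$ further genes of its own. A block thus has $w=2^{q-1}+q2^q$ genes and categories of size $h=2^{q-2}+2^q$.

Deleting a coordinate maps either parity class bijectively onto $\{0,1\}^{q-1}$, so the blocks agree to order $q-1$. Let $\Delta_q$ be the absolute difference of their expected maxima.

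PROPOSITION 1. *Fix $p\in(0,1)$ and $\tau\ge0$. For at least one of any two consecutive large integers $q$,*
$$\Delta_q\ge2^{-q^2/2-O(q\log q)}.$$

The gap is small, but it accumulates. Take $B$ disjoint blocks of the same parity, and let the categories be all unions of one category from each block. The even and odd *product systems* still agree to order $q-1$, because intersection sizes add over blocks. Their maxima are sums of $B$ independent block maxima, so the expected maxima differ by $B\Delta_q$.

**4. How many orders of overlap? A sharp threshold.** For averaging, the product construction turns out to be as bad as any system can be, to first order in $r$.

THEOREM 1. *In model (2), fix $\gamma\in(0,1)$. The following hold for all sufficiently large $G$.*

(a) *Let $\tau>0$. If two systems agree to order $r\ge(1+\gamma)\sqrt{\log_2G}$, then $d_{\rm TV}(S,S')\le G^{-\gamma}$. The number and sizes of the categories are unrestricted.*

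(b) *Let $\tau\ge0$. There are two systems that agree to order $\lfloor(1-\gamma)\sqrt{\log_2G}\rfloor$, with all categories of one size, and a number $t$, such that*
$$P(M>t)\le G^{-\gamma},\qquad P(M'>t)\ge1-G^{-\gamma}.$$

By (a), any test based on $S$ can be calibrated by simulating from any system with the given overlaps. This is a statement about marginal laws, with the scores random.

Part (b) also limits conditional tests. By Markov's inequality, the two permutation probabilities of exceeding $t$ tend in probability to 0 and 1. Suppose a critical value is computed from the unordered scores and the overlaps of the stated order. If it is below $t$, the conditional family-wise error in the second system is nearly 1. Otherwise the conditional size in the first system is nearly 0.

Newton et al. (2007) fix the fraction of altered genes. This does not move the threshold.

COROLLARY 1. *Theorem 1 holds with $o(1)$ in place of $G^{-\gamma}$ if $\{g:I_g=1\}$ is a uniformly random set of exactly $\lfloor pG\rfloor$ genes.*

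Selection behaves differently, because counts retain arithmetic information. The next statement follows quickly from the classical facts about null designs, and is recorded for contrast.

THEOREM 2. *Let $\tau=0$ in (2). Agreement to order $r>\log_2G$ implies that $S$ and $S'$ have the same law. If $r\ge1$ and $\log_2G-r\to\infty$, there are systems agreeing to order $r$ with $d_{\rm TV}(S,S')\to1$.*

So the joint law of selection statistics requires, asymptotically, the square of the order required for averages.

**5. Family-wise error with a limited number of categories.** The systems in Theorem 1(b) have very many categories. To see how many are needed, let $d_r(m,k)$ be the supremum of
$$\sup_t|P(M>t)-P(M'>t)|$$
over all $G$ and all pairs of systems that agree to order $r$ and have at most $k$ categories, each of size $m$. Any approximation to the law of $M$ from overlaps of order $r$ has worst-case error at least $d_r(m,k)/2$.

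THEOREM 3. *Assume (2), with $\tau\ge0$.*

(a) *For each fixed $r\ge2$ there are positive constants $c=c(r,p,\tau)$ and $C=C(p,\tau)$ such that, for all sufficiently large $m$ and $k$,*
$$c\min\Big\{1,\sqrt{\frac{\log^3k}{m}}\Big\}\le d_r(m,k)\le C\min\Big\{1,\sqrt{\frac{\log^3k}{m}}\Big\}.$$
*Moreover, $d_r(m,k)\to1$ if $m\to\infty$ and $\log^3k/m\to\infty$.*

(b) *Fix $\beta\in(1/3,1/2]$ and $\gamma\in(0,1)$. If $m\to\infty$, $\log k\ge m^\beta$ and $r\le(1-\gamma)\sqrt{(3\beta-1)\log_2m}$, then $d_r(m,k)\to1$.*

*All these lower bounds hold with $G\le2m^2$.*

The upper bound in (a) comes from the normal approximation theorem of Chernozhukov et al. (2026). The lower bounds are the new part.

Together with Theorem 1, they reveal a jump. Consider averaging with $G\le2m^2$ and $\log k\le m^\beta$. For $\beta<1/3$, pairwise overlaps suffice to calibrate the maximum. For every $\beta>1/3$, the order needed in the worst case lies between two positive multiples of $\sqrt{\log m}$.

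**6. Discussion.** Pairwise overlaps already give the best worst-case rate available from overlaps of bounded order. Going further requires an order that grows, although for averaging it grows very slowly.

The results are asymptotic and concern the least favorable systems. They do not show that (1) is inaccurate for a particular ontology. Permuting the scores against the full annotation table remains exact. Another way around the obstruction is to replace the ranked scores by the order statistics of an independent normal sample [Bell and Doksum (1965)]. The totals are then exactly normal, marginally.

Two questions remain. For selection we have located the threshold for the joint law, but for the maximum alone we only place it between $(1-o(1))\sqrt{\log_2G}$ and $\log_2G+1$. Also, Theorem 1(a) does not treat laws conditional on the unordered scores, or statistics that use their empirical variance.

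## APPENDIX: PROOFS

Constants may depend on $p$ and $\tau$. Put $v=\operatorname{var}(s_g)$, $\phi(z)=1-p+pe^z$, $K=\log\phi$ and $\kappa_n=K^{(n)}(0)$. The zeros of $\phi$ are $z_j=\log\{(1-p)/p\}+(2j+1)\pi i$, $j\in\mathbb Z$. The partial fraction expansion of $K''$ gives
$$K^{(n)}(z)=-(n-1)!\sum_j(z_j-z)^{-n},\qquad n\ge2.\tag{3}$$
In particular, $|\kappa_n|\le n!$.

**The gap between blocks (Proposition 1).** Let $\varrho e^{\pm i\psi}$, $0<\psi<\pi$, be the zeros nearest the origin. By (3),
$$\kappa_q=-(q-1)!\,\varrho^{-q}\{2\cos q\psi+o(1)\}.$$
Since $\sin\psi\le|\cos q\psi|+|\cos(q+1)\psi|$, one of any two consecutive integers has $|\cos q\psi|\ge\frac12\sin\psi$. Take such a $q$, large. Equation (3) also gives $|K^{(q+1)}(z)|\le Cq!\varrho^{-q}$ for $|z|\le1/q$. Hence
$$|\kappa_q|\ge1,\qquad K^{(q)}(z)=\kappa_q\{1+O(q|z|)\}\quad(|z|\le1/q).\tag{4}$$

Let $\chi_+$ and $\chi_-$ be the characteristic functions of the $q$ category totals in the even and odd blocks. Let $F$ be the difference of their distribution functions, on $\mathbb R^q$ if $\tau>0$ and on $\mathbb Z^q$ if $\tau=0$. In the lattice case, spatial integrals are sums and frequencies are taken modulo $2\pi$, in $[-\pi,\pi]$.

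All proper marginals agree, so $|F(y)|$ is at most both $P(S_j\le y_j)$ and $P(S_j>y_j)$, for each $j$. Thus $F$ decays exponentially. Its Fourier transform is
$$\widehat F(\theta)=\frac{\chi_+(\theta)-\chi_-(\theta)}{\prod_ja(\theta_j)},$$
where $a(\theta)=-i\theta$ if $\tau>0$ and $a(\theta)=1-e^{i\theta}$ if $\tau=0$. Fourier inversion yields
$$\Delta_q=\Big|\int F(t,\ldots,t)\,dt\Big|=(2\pi)^{1-q}\Big|\int\widehat F(\theta)\,d\theta_1\cdots d\theta_{q-1}\Big|,\qquad\theta_q=-\sum_{j<q}\theta_j.\tag{5}$$

*Large frequencies.* Let $V_j$ be the contribution of the parity genes to category $j$. Because proper marginals agree, the difference of the two characteristic functions of $(V_j)$ equals the difference of the two values of $E\prod_j(e^{i\theta_jV_j}-1)$. By Hölder's inequality, this is at most $2E|V_1|^q\prod_j|\theta_j|$ in modulus. Including the private genes, and using $|Ee^{i\theta s_g}|\le e^{-c\theta^2}$, we get
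$$|\widehat F(\theta)|\le2^{O(q^2)}\exp\Big(-c2^q\sum_j\theta_j^2\Big).$$
So the region $\max_j|\theta_j|>q^22^{-q/2}$ contributes at most $e^{-c'q^4}$ to (5).

*Small frequencies.* In the remaining region, $\sum_j\theta_j=0$ exactly. The normal parts of $\chi_+$ and $\chi_-$ coincide, and
$$\log\frac{\chi_+}{\chi_-}=\sum_{x\in\{0,1\}^q}(-1)^{|x|}K(i\langle\theta,x\rangle)=\prod_j(-i\theta_j)\int_{[0,1]^q}K^{(q)}(i\langle\theta,x\rangle)\,dx.$$
This quantity is $o(1)$. By (4), $\widehat F=\kappa_q\chi_-\{1+o(1)\}$ uniformly.

The linear term of $\log\chi_-$ vanishes, since the categories have equal size. The remainder after the quadratic term is $O\{w(\sum_j|\theta_j|)^3\}=o(1)$. Therefore
$$\widehat F(\theta)/\kappa_q=\{1+o(1)\}\exp\Big\{-\tfrac12\operatorname{var}\Big(\sum_j\theta_jS_j\Big)\Big\}.$$
The real part is positive throughout the region. It exceeds $1/2$ when $|\theta_j|\le q^{-3}2^{-q/2}$ for all $j<q$, because the variance is then $o(1)$. Consequently
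$$\Delta_q\ge\tfrac12(2\pi)^{1-q}\big(q^{-3}2^{-q/2}\big)^{q-1}-e^{-c'q^4}.\qquad\square$$

**Separation by blocks (Theorems 1(b) and 2).** Let $r=\lfloor(1-\gamma)\sqrt{\log_2G}\rfloor$, and choose $q\in\{r+1,r+2\}$ by Proposition 1. Form the product systems with $B=\lfloor G/w\rfloor$, leaving spare genes unannotated. By the Efron–Stein inequality, each maximum has variance at most $Bwv$. Label the systems so that $EM<EM'$, and put $t$ midway between these means. Chebyshev's inequality bounds both error probabilities by
$$\frac{4wv}{B\Delta_q^2}\le G^{-1+(1-\gamma)^2+o(1)}\le G^{-\gamma}.$$
This proves Theorem 1(b).

For any two systems, let $x_g,x'_g\in\{0,1\}^{k+1}$ be the membership vectors of gene $g$, with a zeroth coordinate equal to 1. Define
$$\nu(x)=\#\{g:x_g=x\}-\#\{g:x'_g=x\}.$$
Agreement to order $r$ says that
$$\sum_x\nu(x)P(x)=0\quad\text{for all polynomials }P\text{ of degree at most }r.\tag{6}$$
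A nonzero function on the cube satisfying (6) has at least $2^{r+1}$ support points [Frankl and Pach (1983)]. Ours has at most $2G$. So $r>\log_2G$ forces $\nu=0$, and the systems differ only by relabeling.

For the second claim of Theorem 2, place $\lfloor G/2^r\rfloor\to\infty$ blocks side by side, with $q=r+1$, without private genes and without forming unions. In an even block the $q$ totals always have an even sum. In an odd block this event has probability at most $\max(p,1-p)$, independently over blocks. $\square$

**Unmatched genes have small leverage.** We first need an interpolating polynomial with controlled degree and size. Its construction adapts the partial identification idea of Wigderson and Yehudayoff (2016) and the degree reduction idea of Lovett and Zhang (2015).

LEMMA A.1. *Let $n\ge4$, let $A$ be a set of at most $2^n$ points of a Boolean cube, and let $x\in A$. Some polynomial of degree at most $n$ equals 1 at $x$, vanishes on $A\setminus\{x\}$, and is bounded in absolute value by $2^{O(n^2/\log n)}$ on the whole cube.*

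*Proof.* Put $b=\lceil\sqrt n\rceil$. Call $y_i$ and $1-y_i$ literals. We claim that if $x\in A'\subseteq A$ and $|A'|\le b^j$, then the indicator of $x$ on $A'$ is a signed sum of at most $2^{nj}$ products, each of at most $b\log|A'|$ literals. The case $j=0$ is trivial.

For the induction step, suppose some coordinate differs from that of $x$ on more than a fraction $1/b$ of the current set. Discard the points where it differs, and repeat while possible. The final set $A''$ is cut out of $A'$ by a product $L$ of at most $b\log(|A'|/|A''|)$ literals.

For $z\in A''\setminus\{x\}$, choose a literal $L_z$ that equals 1 at $z$ and 0 at $x$. It equals 1 on at most $|A''|/b$ points of $A''$. Let $P_z$ represent the indicator of $z$ on those points, by induction. Then $L(1-\sum_zL_zP_z)$ proves the claim, since $1\le b\log b$.

Give a multilinear polynomial $\sum_Tc_Ty^T$ the norm $\sum_T|c_T|\Lambda^{|T|}$, with $\Lambda=2(n+1)$. This dominates the supremum on the cube. Taking $j=\lceil n/\log_2b\rceil$, we obtain an interpolant of norm at most
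$$2^{nj}(1+\Lambda)^{bn}=2^{O(n^2/\log n)}.$$

It remains to reduce the degree. On any set $T$ of $n+1$ coordinates, some pattern is absent from $A$, so the corresponding product of literals vanishes on $A$. This expresses $y^T$ on $A$ through its proper divisors, with coefficients in $\{0,\pm1\}$. The expression has norm at most $(1+\Lambda)^{n+1}-\Lambda^{n+1}\le\Lambda^{n+1}$. Repeated substitution lowers the degree to $n$ without increasing the norm. $\square$

LEMMA A.2. *Let $\nu$ be an integer-valued function on a Boolean cube satisfying (6), with $r$ large. For every linear function $\lambda$ and every $x$ with $\nu(x)\ne0$,*
$$\lambda(x)^2\le2^{-r+O(r/\sqrt{\log r})}\sum_y|\nu(y)|\lambda(y)^2.$$

*Proof.* We may assume $\lambda(x)=1$. Let $t=\lceil Cr/\sqrt{\log r}\rceil$, and suppose that the sum is at most $2^{r-3t}$. The set $A$ of support points with $|\lambda|\ge2^{-t}$ then has at most $2^{r-t}$ elements. Take $P$ from Lemma A.1 with $n=r-t$, and apply (6) to $P\lambda^t$. This gives
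$$1\le|\nu(x)|\le\sum_{y\notin A}|\nu(y)P(y)\lambda(y)^t|\le2^{O(r^2/\log r)}\,2^{-t(t-2)}\,2^r.$$
For a large enough constant $C$, this is a contradiction. $\square$

**Cumulants determine low-leverage sums.** Below, $X$ is a standard normal vector independent of the $I_g$.

LEMMA A.3. *Let $r$ be sufficiently large, $N\le2^{r^2}$ and $0<\ell\le2^{-r/4}$. Let $u_1,\ldots,u_N$ be Euclidean vectors with $|u_g|\le\ell$ and $\sum_gu_gu_g^\top\preceq r\,\mathrm{Id}$. Put $Y=X+\sum_gI_gu_g$. For each unit vector $e$ there is a polynomial $Q_e$, depending on the $u_g$ only through the tensors $\sum_gu_g^{\otimes j}$, $1\le j\le r$, such that*
$$\big\|E(\langle e,X\rangle\mid Y)-Q_e(Y)\big\|_{L^2}\le r^{O(r)}\ell^{r-1}.$$

*Proof.* We seek a polynomial whose mean, when the law of $Y$ is exponentially tilted by $\xi$, is nearly $\langle e,\xi\rangle$.

For a power series $P=\sum_jP_j$ in $\xi$, let $|P_j|$ be the Frobenius norm of the symmetric tensor of its degree-$j$ part. Write $P_{\le n}$ and $P_{>n}$ for the parts of degree at most and greater than $n$. Define
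$$\|P\|_\rho=\sum_j\rho^j|P_j|,\qquad\|P\|_*^2=\sum_jj!\,|P_j|^2.$$
Symmetrization does not increase Frobenius norms, so $\|\cdot\|_\rho$ is submultiplicative. If $\|P\|_*<\infty$, replacing monomials by Hermite polynomials gives a function $H_P$ with
$$EH_P(X)^2=\|P\|_*^2,\qquad E\{H_P(X)e^{\langle\xi,X\rangle}\}=P(\xi)e^{|\xi|^2/2}.\tag{7}$$

*Step 1: the tilted mean is close to the identity operator.* Let $\Psi(\xi)=|\xi|^2/2+\sum_gK(\langle\xi,u_g\rangle)$ and $\Sigma=\operatorname{cov}(Y)\succeq\mathrm{Id}$. For $P$ of degree at most $r$, put
$$Q_P(y)=P(\Sigma^{-1}\partial_\eta)\,e^{\langle\eta,y\rangle-\Psi(\eta)}\big|_{\eta=0}.$$
Then $E\{Q_P(Y)e^{\langle\xi,Y\rangle}\}=e^{\Psi(\xi)}\mathcal LP(\xi)$, where
$$\mathcal LP(\xi)=P(\Sigma^{-1}\partial_\eta)\,e^{\Psi(\xi+\eta)-\Psi(\xi)-\Psi(\eta)}\big|_{\eta=0}.$$
Suppose $P$ is homogeneous of degree $j$. By the chain rule, $\mathcal LP$ is a sum over partitions of the $j$ indices of its tensor. A part of size $a$ is contracted with
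$$1[a=1]\,\xi+\sum_{b\ge1,\ a+b\ge3}\frac{\kappa_{a+b}}{b!}\sum_g(\Sigma^{-1}u_g)^{\otimes a}\langle u_g,\xi\rangle^b.\tag{8}$$
Using singletons and the first term throughout returns $P$.

The matrix with columns $u_g^{\otimes a}$ has squared operator norm at most $r\ell^{2a-2}$. This follows from Schur's inequality: its Gram matrix is the entrywise product of $(\langle u_g,u_{g'}\rangle)$ and a positive semidefinite matrix with diagonal at most $\ell^{2a-2}$. Hence the $(a,b)$ term of (8), viewed as a map replacing $a$ tensor indices by $b$, has norm at most $a!\,2^{a+b}r\ell^{a+b-2}$.

Let $1\le\rho\le\rho_1:=1/(\ell r^4)$. The change of degree contributes a factor $\rho^{b-a}\le\rho^{a+b-2}$, so the term has weight at most $4r\,a!\,(2\rho\ell)^{a+b-2}$. Summed over all possible parts and all $b$, the weights total at most
$$\omega=4r\sum_{a=1}^r\ \sum_{b\ge1,\ a+b\ge3}r^a(2\rho\ell)^{a+b-2}=O(1/r).$$
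Those with $a+b>r$ total at most $\omega'=r^{O(r)}(\rho\ell)^{r-1}$.

Define $\mathcal L^\circ$ by deleting from (8) the terms with $a+b>r$. Operator norms multiply over disjoint parts, and so
$$\|\mathcal L^\circ P-P\|_\rho\le(e^\omega-1)\|P\|_\rho\le\tfrac12\|P\|_\rho,\qquad\|(\mathcal L-\mathcal L^\circ)P\|_\rho\le\omega'e^\omega\|P\|_\rho.\tag{9}$$

*Step 2: inversion.* By (9), a unique $P$ of degree at most $r$ solves $(\mathcal L^\circ P)_{\le r}=\langle e,\xi\rangle$. It satisfies $\|P\|_\rho\le2\rho$ for $1\le\rho\le\rho_1$. Set $Q_e=Q_P$. This involves only the tensors of order at most $r$.

Let $R=r^3$ and $\rho_0=\sqrt R\le\rho_1$. In degrees at most $R$ we have $\|\cdot\|_*\le\|\cdot\|_{\rho_0}$. Using the first bound of (9) at $\rho_1$ and the second at $\rho_0$,
$$\begin{aligned}\|(\mathcal LP)_{\le R}-\langle e,\xi\rangle\|_*&\le\|(\mathcal L^\circ P)_{>r}\|_{\rho_0}+\|(\mathcal L-\mathcal L^\circ)P\|_{\rho_0}\\&\le(\rho_0/\rho_1)^{r+1}\rho_1+r^{O(r)}\ell^{r-1}\le r^{O(r)}\ell^{r-1}.\end{aligned}$$
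By (7) and conditional Jensen, it now suffices to prove
$$\big\|Q_P(Y)-E\{H_{(\mathcal LP)_{\le R}}(X)\mid Y\}\big\|_{L^2}\le\ell^r.\tag{10}$$

*Step 3: the tail.* The function $\mathcal LP$ may have complex poles, so we clear denominators before using (7). Put $\zeta(z)=(e^z-1)/\phi(z)$. It is analytic for $|z|<\pi$, so its Taylor coefficients are absolutely summable.

The identity $e^{zI_g}/\phi(z)=1+(I_g-p)\zeta(z)$ gives
$$Q_P(Y)=\sum_{|J|\le r}H_{P_J}(X)\prod_{g\in J}(I_g-p),\qquad P_J=\prod_{g\in J}\zeta(\partial_{u_g})\,(P\circ\Sigma^{-1}).$$
Larger sets $J$ contribute nothing because $\zeta(0)=0$. In degrees at most $r$, the operator $\partial_{u_g}$ has norm at most $r\ell\le1$ for $\|\cdot\|_1$. Hence $\|P_J\|_1\le C^r$.

Taking tilted means yields $\mathcal LP=\sum_JA_J$, where
$$A_J=P_J\prod_{g\in J}p(1-p)\zeta(\langle\xi,u_g\rangle),\qquad\|A_J\|_{1/\ell}\le C^r\ell^{-r}.$$
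Let $\phi_J=\prod_{g\in J}\phi(\langle\xi,u_g\rangle)$ and
$$F_J=\phi_J\,(A_J)_{>R}=P_J\prod_{g\in J}p(1-p)\big(e^{\langle\xi,u_g\rangle}-1\big)-\phi_J\,(A_J)_{\le R}.$$
The first form shows that $F_J$ has no terms of degree at most $R$. The second shows that $\|F_J\|_{x/\ell}\le C^r\ell^{-r}x^Re^{rx}$ for every $x\ge1$.

For $n>R$, take $x=\sqrt n$. Since $n^R\le R^n$ and $r\le\sqrt n$,
$$\sqrt{n!}\,|(F_J)_n|\le C^r\ell^{n-r}n^{R/2}e^{r\sqrt n}\le C^r\ell^{-r}\big(3\ell\sqrt R\big)^n.$$
Summing over $n>R$ gives $\|F_J\|_*\le C^r\ell^{R/2-r}$.

Put $Y_J=X+\sum_{g\notin J}I_gu_g$. As signed measures,
$$E\{Q_P(Y)-H_{(\mathcal LP)_{\le R}}(X);\,Y\in dy\}=\sum_JE\{H_{F_J}(X);\,Y_J\in dy\},$$
because both sides have Laplace transform $\sum_JF_Je^\Psi/\phi_J$. The density of $Y_J$ is at most $(1-p)^{-r}$ times that of $Y$. So the $J$th measure on the right has a density, relative to the law of $Y$, of $L^2$ norm at most $(1-p)^{-r/2}\|F_J\|_*$.

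There are at most $(N+1)^r=2^{O(r^3)}$ sets $J$. The left side of (10) is thus at most $2^{O(r^3)}\ell^{r^3/2-r}$. This is at most $\ell^r$ for large $r$, since $\ell\le2^{-r/4}$. $\square$

LEMMA A.4. *Let $(u_g)$ and $(u'_g)$ satisfy the hypotheses of Lemma A.3, with $\sum_gu_g^{\otimes j}=\sum_g(u'_g)^{\otimes j}$ for $1\le j\le r$. Then $d_{\rm TV}(Y,Y')\le\sqrt N\,r^{O(r)}\ell^{r-1}$.*

*Proof.* The two families have the same span, so we may assume that the dimension is at most $N$. Let $f_t$ be the density of $\sqrt tX+\sum_gI_gu_g$, and define $\tilde f_t$ likewise from the $u'_g$. Put $D(t)=\int(f_t-\tilde f_t)^2/(f_t+\tilde f_t)$.

Both densities are finite normal mixtures and solve the heat equation. Integration by parts, as in de Bruijn's identity, gives
$$-D'(t)=4\int\frac{f_t^2\tilde f_t^2}{(f_t+\tilde f_t)^3}\Big|\nabla\log\frac{f_t}{\tilde f_t}\Big|^2\le\int\min(f_t,\tilde f_t)\,|\nabla\log f_t-\nabla\log\tilde f_t|^2.$$
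Now $-\nabla\log f_1(Y)=E(X\mid Y)$, and similarly for $Y'$. Lemma A.3 approximates each coordinate of both gradients by the same polynomial. For $t\ge1$, the same argument applies after rescaling, with $u_g/\sqrt t$ and $\ell/\sqrt t$. Therefore
$$-D'(t)\le N\,r^{O(r)}\ell^{2r-2}\,t^{-r}.$$
Integrate over $t\ge1$, using $D(t)\to0$ as $t\to\infty$ and $d_{\rm TV}(Y,Y')^2\le D(1)/2$. $\square$

**Sufficiency (Theorem 1(a) and Corollary 1).** We may take $r=\lceil(1+\gamma)\sqrt{\log_2G}\rceil$. Pair off genes with identical membership vectors in the two systems. Their contributions to $S$ and $S'$ have the same law and are independent of the rest, so deleting them cannot decrease the distance. The remaining vectors form the positive and negative parts of $\nu$.

Over these genes put $\Gamma=\sum_gx_gx_g^\top=\sum_gx'_gx_g'^\top$. On the range of $\Gamma$, define $u_g=\tau^{-1}\Gamma^{-1/2}x_g$, and likewise $u'_g$. Then
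$$\sum_gs_gx_g\overset d=\tau\Gamma^{1/2}\Big(X+\sum_gI_gu_g\Big),\qquad\sum_gu_gu_g^\top=\tau^{-2}\mathrm{Id}.$$
For any vector $a$, we have $\sum_y|\nu(y)|\langle a,y\rangle^2=2a^\top\Gamma a$. So Lemma A.2 bounds all the lengths $|u_g|$ and $|u'_g|$ by $\ell=2^{-r/2+o(r)}$. The tensors agree through order $r$ by (6), and $G\le2^{r^2}$. Lemma A.4 gives
$$d_{\rm TV}(S,S')\le\sqrt G\,2^{-r^2/2+o(r^2)}=G^{-\gamma-\gamma^2/2+o(1)}.$$
This proves Theorem 1(a).

For the corollary, let $L=\sum_gI_g$, $L_0=\lfloor pG\rfloor$ and $\sigma^2=4G/r$. Append the coordinate $1/\sigma$ to every $u_g$ and $u'_g$. The hypotheses of Lemma A.4 persist. Hence, with $X_0$ an independent standard normal variable, the laws of $(S,L+\sigma X_0)$ and $(S',L+\sigma X_0)$ are within $G^{-\gamma}$.

By the binomial local limit theorem, the event $|L+\sigma X_0-L_0|\le\sigma$ has probability at least $c/\sqrt r$, and the conditional mean of $|L-L_0|$ on it is $O(\sigma)$. The laws of the score vector given $L=j$ and given $L=j+1$ are within $C/\sqrt G$ in total variation, uniformly in $j$ [Han and Niles-Weed (2024), Theorem 1.6]. Conditioning on the event therefore shows that the laws of $S$ and $S'$ given $L=L_0$ are within
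$$O\big(\sqrt r\,G^{-\gamma}+\sigma/\sqrt G\big)=o(1).$$

For part (b), switch $|L-L_0|$ uniformly chosen indicators of the appropriate value, so that exactly $L_0$ equal 1. Each maximum changes by $O_P(\sqrt G)$, whereas $B\Delta_q/\sqrt G\to\infty$. $\square$

**Limiting the number of categories (Theorem 3).** For the upper bound we use Theorem 1 of Chernozhukov et al. (2026). It concerns a sum of independent centered vectors in $\mathbb R^k$, each with supremum norm at most $b$, where the sum has unit coordinate variances. Rectangle probabilities of the sum differ from those of the normal law with the same covariance by at most $Cb\log^{3/2}(ek)$.

Apply this to the vector with coordinates $(S_j-mp)/\sqrt{mv}$, taking $b=1/\sqrt{mv}$. When $\tau>0$, first replace each $\varepsilon_g$ by a normalized sum of many independent signs, treated as separate summands, and pass to the limit. The two systems have the same normal approximation, and the upper bound follows.

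For the lower bounds we enlarge the product systems to size $m$, using additional sets whose maximum total is tightly concentrated.

LEMMA A.5. *Let $1\le n\le m$ and $B\ge1$. Among $m^2$ genes there are at most $2^B$ sets of size $n$ whose largest total $U$ satisfies, for some number $u$,*
$$E|U-u|\le W:=C\big(\sqrt{m/B}+\sqrt B\big).$$

*Proof.* Draw independent uniform $n$-sets, and let $U_i$ be the largest total among the first $2^i$. The sub-Gaussian maximal inequality gives $EU_B-EU_0\le C\sqrt{mB}$. So $EU_{i+1}-EU_i\le C\sqrt{m/B}$ for some $i<B$.

Given the scores $s$, the variable $U_{i+1}$ is the larger of two independent copies of $U_i$. With $\mu(s)=E(U_i\mid s)$, it follows that
$$E|U_i-\mu(s)|\le2(EU_{i+1}-EU_i)\le2C\sqrt{m/B}.$$

The function $\mu$ is convex. One subgradient is the vector of conditional probabilities that each gene lies in the maximizing set. Its squared length is the expected overlap of the maximizing sets from two independent collections. For independent uniform $n$-sets $A$ and $A'$, comparison with sampling with replacement [Hoeffding (1963)] gives $Ee^{|A\cap A'|}\le\exp\{(e-1)n^2/m^2\}\le e^2$. So the squared length is at most $\log(4^Be^2)\le2B+2$, for every $s$.

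A convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most 1, and so does a 1-Lipschitz function of a standard normal vector [Boucheron, Lugosi and Massart (2013), Chapter 3]. Hence $\operatorname{var}\mu(s)\le(1+\tau^2)(2B+2)$. The claimed bound now holds on average over the sets, with $u=EU_i$, and so it holds for some choice. $\square$

Choose $q>r$ by Proposition 1, and $B$ with $Bh<m$. Apply Lemma A.5 with $n=m-Bh$, on genes outside the $B$ blocks. Take as categories all unions of one of these sets with one category of a product system. The two resulting systems agree to order $r$. They have at most $(2q)^B$ categories, all of size $m$, on $m^2+Bw$ genes.

Their maxima are $U+V$ and $U+V'$. We label them so that $EV'-EV=B\Delta_q$. Both $V$ and $V'$ have variance at most $Bwv$. Markov's inequality at the midpoint gives
$$d_r(m,k)\ge1-\frac{4\big(W+\sqrt{Bwv}\big)}{B\Delta_q}\qquad\text{if }k\ge(2q)^B.\tag{11}$$

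For (a), fix $q$ and let $B=\min\{\lfloor\log k/\log(2q)\rfloor,\lfloor\sqrt m\rfloor\}$. If $\log^3k/m\to\infty$, the right side of (11) tends to 1.

To get the rate, let $\varphi$ clip its argument to the interval $[u+EV-2W,\ u+EV'+2W]$. Since $P(|U-u|\le2W)\ge1/2$,
$$E\varphi(U+V')-E\varphi(U+V)\ge\tfrac12B\Delta_q-2\sqrt{Bwv}\ge\tfrac14B\Delta_q$$
for large $B$. The left side is the integral over that interval of a difference of distribution functions. Thus
$$d_r(m,k)\ge\frac{B\Delta_q}{4(4W+B\Delta_q)}\ge c\min\big\{1,\sqrt{B^3/m}\big\},$$
which proves (a).

For (b), take the largest permitted $r$, then $q\in\{r+1,r+2\}$ and $B=\lfloor m^\beta/\log(2q)\rfloor$. We have $w=m^{o(1)}$ and, eventually, $\Delta_q^2\ge m^{-(1-\gamma)(3\beta-1)}$. Since $3\beta-1\le\beta$, both $B^3\Delta_q^2/m$ and $B\Delta_q^2/w$ diverge. So the right side of (11) tends to 1. In both parts, $Bh<m$ and $Bw\le m^2$ for large $m$. $\square$
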